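# On the Price of Order Invariance for In-context Linear Regression with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Reordering the examples in a prompt changes a model's prediction, and positional encoding (PE) is a usual suspect. We show that for models with a small state, accuracy forces this dependence whatever the PE, and we compute how much of it is forced. The task is linear regression in dimension $d\to\infty$, with isotropic Gaussian inputs and weights, Gaussian label noise of fixed variance $\sigma^2>0$, and $N\sim\alpha d$ examples. The model is any deterministic algorithm that reads the examples a fixed number $m$ of times, keeps $o(d^2)$ bits, and then sees the query.

We characterize the limiting trade-off between the risk $R$ and the variance $V$ of the prediction over prompt orders, and solve it in three regimes. If $V\to0$, no such model beats $m$ optimally combined steps of gradient descent. As $\sigma\to0$, the whole frontier has a closed form, which for one pass is
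$$\inf\,(R+\lambda V)=\Big(\sum_{r\ge0}\frac{\alpha^r}{r!+\lambda(r!-1)}\Big)^{-1}.$$
As $\alpha\to\infty$, the least order variance of a one-pass model with risk $(\sigma^2+\theta^2)/\alpha$, for $0<\theta<1$, is asymptotic to $\sigma^2(1-\theta)^2\alpha^{-2}\ln\alpha$. Both limits are taken after $d\to\infty$.

## 1 Introduction

In in-context learning (ICL), a model infers a task from examples in its prompt (Brown et al., 2020). Independent examples carry no information in their order, yet the order can decide whether the model succeeds (Lu et al., 2021).

Our starting point is *On the Effect of Positional Encoding for In-context Learning in Transformers* (Anonymous, n.d.), cited below as PE-ICL. For a linear attention layer, it bounds the effect of permuting $k$ of $N$ examples by a multiple of $k/N$. It also suggests that pretraining on an order-invariant task may teach a model to cancel the effect of its PE. An upper bound for one architecture cannot tell us whether that is so. The underlying question is whether order sensitivity is a defect that can be removed, or a cost that an accurate model must pay.

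We answer this question for noisy isotropic Gaussian regression with $N$ proportional to $d$, and for all models that carry $o(d^2)$ bits through a fixed number of passes before seeing the query. In this setting our contributions are the following.

- We characterize the optimal trade-off between risk and order variance by a convex quadratic problem, at every positive noise level. Memory $O(d\log d)$ suffices to approach it (section 3.1).
- We prove that order invariance, even in an average sense, reduces $m$ passes to $m$ gradient steps. Minimizing the risk plus any finite penalty on order variance therefore gives an order-sensitive model (section 3.2).
- We find the entire frontier in the low-noise limit. For every model near it, we determine the effect of each individual permutation (section 3.3).
- We find the one-pass frontier in the long-prompt limit. There the forced variance has order $(d/N)^2\ln(N/d)$ (section 3.4).

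Earlier work bounds the order sensitivity of particular architectures, or the risk of memory-bounded algorithms. We know of no earlier result that determines the two jointly over all such algorithms. Appendix A discusses this literature.

## 2 Preliminaries

### 2.1 Transformers

**Definition 2.1** (Learner). An *$m$-pass learner with $S$ bits* holds a state in $\{0,1\}^S$ with a fixed initial value. It reads $(x_1,y_1),\dots,(x_N,y_N)$ in this order, $m$ times. Each new state is a measurable function of the old state, the current example, its position and the pass number. The learner then receives a query $x_{N+1}$ and outputs a measurable function $\hat y$ of the state and the query. A sequence of learners indexed by $d$ is *subquadratic* if $m$ is fixed and $S=o(d^2)$.

A causal linear attention head depends on the past only through a running sum of value–key products (Katharopoulos et al., 2020). Consider a causal linear Transformer with $L$ layers, width $D$, head dimension $h$ and $b$ bits per stored number. Run on $m$ copies of the prompt, it is a learner with $S=LDhb$, whatever its MLP layers are. Gated recurrences, state-space models and bounded key–value caches also fit the definition. Softmax attention that caches the entire prompt is not subquadratic.

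### 2.2 Positional encoding

The update in Definition 2.1 may depend on the position in any way. Our lower bounds therefore cover one-hot, sinusoidal, learned and rotary encodings, as well as models with no PE.

### 2.3 In-context learning

**Assumption 2.1.** The variables $w\sim\mathcal N(0,I_d/d)$, $x_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent, and $y_i=w^\top x_i+\xi_i$. The number $\sigma>0$ is fixed, and $N/d\to\alpha\in(0,\infty)$ as $d\to\infty$.

Write $\mathcal D=(x_i,y_i)_{i\le N}$, and let $\pi\mathcal D$ be its rearrangement by a permutation $\pi$. The *risk*, the *effect of $\pi$*, and the *order variance* are
$$R=\mathbb E(\hat y-w^\top x_{N+1})^2,\qquad \Delta_\pi=\mathbb E\big(\hat y(\pi\mathcal D)-\hat y(\mathcal D)\big)^2,\qquad V=\tfrac12\,\mathbb E_\pi\Delta_\pi,$$
where the last expectation is over uniform $\pi$. Thus $V$ is the expected variance of the prediction over the orders of one prompt. The prediction averaged over all orders has risk $R-V$. Unmarked limits are taken as $d\to\infty$.

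## 3 Main Results

### 3.1 High level approach

Put $a_i=(x_ix_i^\top-I)/d$. We test the learner's error against chains $a_{i_r}\cdots a_{i_1}w$, and against similar chains that start from the label noise. Evaluating a chain takes a new pass at every *descent* $i_j>i_{j+1}$. We show that a subquadratic learner is asymptotically uncorrelated with chains that have $m$ or more descents. An invariant learner must weight all rearrangements of a chain equally, so it loses every chain longer than $m$. Between these extremes, each long chain that lowers the risk adds order variance.

For $t\in[0,\alpha]^r$, a descent is an index $j$ with $t_j>t_{j+1}$. Let $\mathcal A_r\subseteq[0,\alpha]^r$ be the set of points with fewer than $m$ descents. Norms on these cubes use Lebesgue measure, and $\bar f$ is the average of $f$ over the whole cube.

**Definition 3.1** (Profile). A *profile* $C$ consists of $C_0=1$ and functions $C_r\in L^2([0,\alpha]^r)$, $r\ge1$, that vanish outside $\mathcal A_r$ and satisfy $\sum_r\|C_r\|^2<\infty$. Define
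$$B_r(t)=C_r(t)+\int_0^\alpha C_{r+1}(s,t)\,ds\qquad(r\ge0),\tag{1}$$
$$R(C)=B_0^2+\sum_{r\ge1}\big(\|B_r\|^2+\sigma^2\|C_r\|^2\big),\qquad V(C)=\sum_{r\ge1}\big(\|B_r-\bar B_r\|^2+\sigma^2\|C_r-\bar C_r\|^2\big).$$

> **Theorem 3.1.** Under Assumption 2.1, the following hold.
>
> (a) Suppose subquadratic $m$-pass learners have finite limits $(R,V)\to(R_\infty,V_\infty)$ along a subsequence. Then some profile satisfies
> $$V(C)\le V_\infty,\qquad R(C)-V(C)\le R_\infty-V_\infty.$$
>
> (b) For every profile $C$ and $\delta>0$, there are $m$-pass learners with $O(d\log d)$ bits whose risk and order variance have limits within $\delta$ of $R(C)$ and $V(C)$.

The proof is in Appendix B. The remaining results are derived in Appendix C.

**Remark 3.1.** The learners in (b) keep a constant number of running sums of vectors. Each is a causal linear Transformer with one-dimensional keys and one-hot PE, provided its tokenwise maps are unrestricted.

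### 3.2 The price of invariance

Define
$$\rho_0=1,\qquad \frac1{\rho_{j+1}}=1+\frac{\alpha}{\sigma^2+\rho_j}.$$

> **Theorem 3.2.** Under Assumption 2.1, all subquadratic $m$-pass learners satisfy
> $$\liminf\Big(\sqrt R+\sigma^{-1}\sqrt{\alpha\,(m+1)!\,V}\Big)\ge\sqrt{\rho_m}.$$
> In particular, $V\to0$ implies $\liminf R\ge\rho_m$. A linear combination of the first $m$ gradient descent iterates attains $R\to\rho_m$ with $V=0$ and $O(d\log d)$ bits. For every finite $\lambda\ge0$, other $m$-pass learners with $O(d\log d)$ bits have $\lim(R+\lambda V)<\rho_m$.

A learner that minimizes $R+\lambda V$ in this class must therefore keep $V$ bounded away from zero. The task and the objective are symmetric, but their optimizers are not.

A *random $k$-degree permutation* chooses $k$ positions uniformly and shuffles them uniformly.

> **Corollary 3.1.** Under Assumption 2.1, let subquadratic $m$-pass learners have $\limsup R<\rho_m$. There is $c>0$ such that, for all large $d$ and all $2\le k\le N$, a random $k$-degree permutation has $\mathbb E_\pi\Delta_\pi\ge ck/N$.

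**Remark 3.2.** The memory hypothesis is needed. With $O(d^2\log d)$ bits, a learner can accumulate $\sum x_ix_i^\top$ and $\sum x_iy_i$ and return the ridge estimate. This is invariant and asymptotically Bayes optimal. The models of PE-ICL are not subject to our memory bound, so our results limit its suggestion only for models with a small state.

### 3.3 The frontier at low noise

Let $p_r$ be the probability that a uniform permutation of $r$ letters has fewer than $m$ descents, with $p_0=1$. For one pass, $p_r=1/r!$. For $\lambda>-1$ put
$$\kappa_r=1+\lambda(1-p_r),\qquad \Phi(\lambda)=\Big(\sum_{r\ge0}\frac{\alpha^rp_r}{\kappa_r}\Big)^{-1}.$$

> **Theorem 3.3.** Fix $\alpha$, $m$ and $\lambda>-1$. Under Assumption 2.1, for every $\sigma>0$, all subquadratic $m$-pass learners satisfy
> $$\liminf(R+\lambda V)\ge\Phi(\lambda).$$
> For every $\delta>0$ and all sufficiently small $\sigma$, some $m$-pass learners with $O(d\log d)$ bits have $\lim(R+\lambda V)\le\Phi(\lambda)+\delta$.

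Negative $\lambda$ also has a meaning. Averaging a learner over $q$ independent uniform orders gives risk $R-(1-1/q)V$. The theorem thus determines the low-noise optimum of this common remedy for order sensitivity.

Learners near the frontier all react to a given permutation in nearly the same way. Let $p_r(\pi)$ be the fraction of sequences $(i_1,\dots,i_r)$ of distinct positions for which both $(i_1,\dots,i_r)$ and $(\pi(i_1),\dots,\pi(i_r))$ have fewer than $m$ descents. Put
$$\Lambda(\pi)=2\Phi(\lambda)^2\sum_{r=1}^N\frac{\alpha^r\,\big(p_r-p_r(\pi)\big)}{\kappa_r^2}.$$

> **Theorem 3.4.** Under Assumption 2.1, let $\lambda\ge0$, and let subquadratic $m$-pass learners satisfy $\limsup(R+\lambda V)\le\Phi(\lambda)+\delta$. Then
> $$\limsup\,\max_\pi\Big|\sqrt{\Delta_\pi}-\sqrt{\Lambda(\pi)}\Big|\le2\sqrt\delta.$$

By Theorem 3.3, the hypothesis can be met for any $\delta>0$ once $\sigma$ is small.

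### 3.4 The frontier for long prompts

For large $\alpha$, the Bayes risk is about $\sigma^2/\alpha$, while $\rho_1$ is about $(\sigma^2+1)/\alpha$. The next theorem gives the price of each risk level in between.

> **Theorem 3.5.** Fix $\sigma>0$ and $\theta\in(0,1)$. Under Assumption 2.1, let $V^*(\alpha)$ be the infimum of $\liminf V$ over subquadratic one-pass learners with $\limsup R\le(\sigma^2+\theta^2)/\alpha$. Then
> $$\lim_{\alpha\to\infty}\frac{\alpha^2\,V^*(\alpha)}{\ln\alpha}=\sigma^2(1-\theta)^2.$$

**Remark 3.3.** Any constant-factor improvement on one gradient step thus forces a root-mean-square change of order at least $(d/N)\sqrt{\ln(N/d)}$ under shuffling. A second pass removes this conflict to first order, because $\alpha\rho_2\to\sigma^2$.

## 4 Worked Examples

We evaluate the formulas for one pass, in the limit $\sigma\to0$ after $d\to\infty$. No models were trained.

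**Size of the gap.** Invariant learners have optimal risk $1/(1+\alpha)$, against $e^{-\alpha}$ without the invariance constraint. At the ratio $N/d=2$ used in PE-ICL, these are $0.333$ and $0.135$. Averaging Theorem 3.4 over $\pi$ shows that risk-optimal learners have
$$\frac VR=1-e^{-\alpha}\sum_{r\ge0}\frac{\alpha^r}{(r!)^2}.$$
This fraction is about $0.42$ at $\alpha=2$ and tends to $1$ as $\alpha$ grows.

**Individual permutations.** Let $I_r(\pi)$ count the increasing subsequences of length $r$ in $\pi$, with $I_0=1$. For $\lambda=0$,
$$\Lambda(\pi)=2e^{-\alpha}\Big(1-e^{-\alpha}\sum_rI_r(\pi)d^{-r}\Big)+o(1).$$
Reversing the first $k=sd$ examples gives $2e^{-\alpha}(1-(1+s)e^{-s})$. Its square root is linear in $s$ for small $s$, which is the growth that PE-ICL observed for flipped prefixes. Swapping disjoint adjacent pairs throughout the prompt moves all the examples, yet gives $\Lambda(\pi)\to0$. So the degree of a permutation does not determine its effect.

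**Ensembling and rereading.** The best average over $q$ random orders has risk $\big(\sum_rq\alpha^r/(r!+q-1)\big)^{-1}$. At $\alpha=1$ this is asymptotic to $\ln\ln q/\ln q$. Spending the same $q$ readings on gradient steps gives risk $1/(q+1)$ with exact invariance.

## 5 Conclusion

For subquadratic learners on noisy Gaussian regression, order sensitivity is the cost of improving on one gradient step per pass, and no PE avoids it. Theorem 3.1 determines this cost at every positive noise level, with closed forms in three regimes. Our lower bounds do not cover exactly noiseless labels, a growing number of passes, or models that see the query before their last pass. The trade-off for memory of order $d^2$ is also open.

## A Related Work

**In-context learning.** Garg et al. (2022) introduced regression as a test of ICL, and von Oswald et al. (2023) related linear attention to gradient descent. Ahn et al. (2023) and Mahankali et al. (2023) proved that one gradient step is optimal for a single linear attention layer. In the proportional limit, Theorem 3.2 reaches that conclusion at any depth for one-pass models that are invariant and subquadratic. Arda et al. (2026) compare attention and state-space architectures by their regret.

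**Prompt order.** PE-ICL gives upper bounds on the effect of a permutation. Ding et al. (2024) relate causal linear attention to online gradient descent. Fang et al. (2025) design invariant attention patterns, and Chu et al. (2026) reduce sensitivity by training. Arora et al. (2024) show that data order governs the memory that recurrent models need for recall, and propose repeating the prompt. Feldman et al. (2010) and Li et al. (2014) derive structure from exact symmetry of streaming algorithms. Here symmetry is approximate and is measured on random inputs.

**Memory and first-order methods.** Sharan et al. (2019) and Dagan et al. (2019) proved memory lower bounds for streaming regression. OpenAI (2026) showed that noiseless regression to error $\epsilon$ with $O(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ fresh samples. These results do not address order variance. The recursion for $\rho_m$ is the state evolution of Bayesian approximate message passing. Celentano et al. (2020) proved its optimality among general first-order methods, for a wide class of priors. For the Gaussian prior, we prove its optimality among all invariant subquadratic learners.

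**Techniques.** Lemma B.3 adapts the pointer-chasing argument of Nisan and Wigderson (1993), using the transportation inequality of Talagrand (1996). Expansions in paths and trees are used for iterative algorithms by Montanari and Wein (2022) and Jones and Pesenti (2024). The spectral gap behind Corollary 3.1 is known. The case $k=2$ is due to Diaconis and Shahshahani (1981), and our proof follows the recursion of Carlen et al. (2003).

## B Proofs for Section 3.1

### B.1 Useful lemmas

We work in the Hilbert space of square-integrable functions of $(w,\mathcal D,x_{N+1})$. A random vector $v$ determined by $(w,\mathcal D)$ is identified with $v^\top x_{N+1}$, so that $\langle v,v'\rangle=\mathbb E\,v^\top v'$. The Euclidean norm is written $|\cdot|$. Permutations of the examples act isometrically, and their average $\mathrm{Sym}$ is an orthogonal projection. For $e=w^\top x_{N+1}-\hat y$,
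$$R=\|e\|^2,\qquad V=\|e-\mathrm{Sym}\,e\|^2,\qquad\Delta_\pi=\|\pi e-e\|^2.$$
In this subsection $R$ is bounded. The vector $F=\mathbb E[x_{N+1}\hat y\mid\mathcal D]$ is a function of the final state. It has bounded norm by Bessel's inequality, and $\langle e,v\rangle=\langle w-F,v\rangle$.

Put $a_k=(x_kx_k^\top-I)/d$, $\eta_k=x_k\xi_k/d$ and $\mu=(d+1)/d^2$. For a fixed matrix $U$, Gaussian fourth moments give
$$\mathbb Ea_k=0,\qquad\mathbb E[a_kUa_k]=\frac{\operatorname{tr}(U)I+U^\top}{d^2},\qquad \mathbb E\,(\operatorname{tr}a_kU)^2\le\frac{2\|U\|_F^2}{d^2}.\tag{2}$$
In particular $\mathbb Ea_k^2=\mu I$. A product of $n$ distinct factors $a_k$ therefore has expected squared Frobenius norm $d\mu^n$.

A *word* is a sequence $i=(i_1,\dots,i_r)$ of distinct positions. Define
$$a_i=a_{i_r}\cdots a_{i_1},\qquad\omega_i=a_iw,\qquad\nu_i=a_{i_r}\cdots a_{i_2}\eta_{i_1}.$$
The empty word has $\omega_\emptyset=w$ and no $\nu$. Call $f$ *regular* if it is bounded and Riemann integrable on $[0,\alpha]^r$. For such $f$, write $\omega[f]=\sum_if(\alpha i/N)\,\omega_i$, summed over words of length $r$, and define $\nu[f]$ likewise.

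**Lemma B.1** (Orthogonality). Every $\omega_i$ is orthogonal to every $\nu_j$. Vectors whose words use different sets of positions are orthogonal. For fixed $r$, uniformly in the coefficients $f_i$,
$$\Big\|\sum_if_i\omega_i\Big\|^2=(1+o(1))\,d^{-r}\sum_if_i^2,\qquad\Big\|\sum_if_i\nu_i\Big\|^2=(1+o(1))\,\sigma^2d^{-r}\sum_if_i^2.$$

*Proof.* For the first claim, integrate over the noise. For the second, integrate over an example that occurs in only one of the words. Also $\|\omega_i\|^2=\mu^r$.

It remains to show that $\langle\omega_i,\omega_j\rangle=d^{-1}\mathbb E\operatorname{tr}(a_i^\top a_j)$ is $O(d^{-r-1})$ when $j\ne i$ is a rearrangement of $i$. A common last letter integrates to a factor $\mu$, so assume $k=i_r$ differs from $l=j_r$. Then
$$a_i^\top a_j=Pa_k(a_lU)a_kQ.$$
Here $P$ has $r-1$ distinct factors, and $a_l,U,Q$ together have $r-1$ distinct factors. None of them involves $x_k$. By (2),
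$$\langle\omega_i,\omega_j\rangle=d^{-3}\,\mathbb E\big[\operatorname{tr}(a_lU)\operatorname{tr}(PQ)+\operatorname{tr}(PU^\top a_lQ)\big].$$
By Cauchy–Schwarz and (2), its absolute value is at most
$$d^{-3}(d\mu^{r-1})^{1/2}\big[(2\mu^{r-2})^{1/2}+(d\mu^{r-1})^{1/2}\big]=O(d^{-r-1}).$$
The Gram matrix is thus block diagonal, with $r!\times r!$ blocks equal to $d^{-r}(I+O(1/d))$.

Finally, $\langle\nu_i,\nu_j\rangle=0$ unless $i_1=j_1$. In that case it equals $(\sigma^2/d)\langle\omega_{i'},\omega_{j'}\rangle$, where the prime deletes the first letter. ∎

The next lemma expresses the fact that the learner does not observe $w$.

**Lemma B.2.** With $1$ the constant function on $[0,\alpha]$, we have $\langle e,w\rangle=1+\sigma^{-2}\langle e,\nu[1]\rangle$. For $r\ge1$, regular $f$ on $[0,\alpha]^r$, and $f^+(s,t)=f(t)$,
$$\langle e,\omega[f]\rangle=\sigma^{-2}\langle e,\nu[f]+\nu[f^+]\rangle+o(1).$$

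*Proof.* Let $X$ have rows $x_1^\top,\dots,x_N^\top$. The formula for the Gaussian posterior mean gives
$$z:=w-\sigma^{-2}\sum_k\eta_k=\Big(I+\frac{X^\top X}{d\sigma^2}\Big)\big(w-\mathbb E[w\mid\mathcal D]\big).$$
Hence $\langle F,a_iz\rangle=0$ for every word $i$. Moreover $\langle w,a_iz\rangle$ is $1$ for the empty word and $0$ otherwise. This proves the first claim, and shows that $\langle e,a_iz\rangle=0$ for $r\ge1$.

Now expand
$$a_i\sum_k\eta_k=\sum_{k\notin i}\nu_{(k,i)}+\nu_i+E_i,\qquad E_i=\Big(\frac{|x_{i_1}|^2-1}{d}-1\Big)\nu_i+\sum_{j=2}^ra_i\eta_{i_j}.$$
The first term of $E_i$ has squared norm $O(d^{-r-1})$. For the term with $k=i_j$, use $\mathbb E[a_lhh^\top a_l]\preceq2|h|^2I/d^2$ at $l=i_{j-1}$, and $\mathbb Ea_l^2=\mu I$ at the other letters $l\ne k$. This gives
$$\|a_i\eta_k\|^2\le2d^{-2}\mu^{r-2}\,\mathbb E\big[\operatorname{tr}(a_k^2)\,|\eta_k|^2\big]=O(d^{-r-1}).$$
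Each term of $E_i$ integrates to zero over any one example in $i$. So the $E_i$ with different sets of positions are orthogonal, and
$$\Big\|\sum_if(\alpha i/N)E_i\Big\|^2\le r!\,N^r\,O(d^{-r-1})\to0.\qquad∎$$

Fix $K$ and cut $(0,\alpha]$ into equal intervals $J_1,\dots,J_K$. *Block $k$* consists of the $N_k$ positions $i$ with $\alpha i/N\in J_k$. Let $X_k$ be its design matrix, and let $A_k$ and $H_k$ be the sums of $a_i$ and $\eta_i$ over the block. For a sequence $u$ of distinct blocks, let $\mathbf 1_u$ be the indicator of the *cell* $J_{u_1}\times\dots\times J_{u_r}$. Then
$$\omega[\mathbf 1_u]=A_{u_r}\cdots A_{u_1}w,\qquad\nu[\mathbf 1_u]=A_{u_r}\cdots A_{u_2}H_{u_1}.$$

We use Talagrand's inequality: a law $P$ on $\mathbb R^n$ and the standard Gaussian law $\gamma$ admit a coupling with $\mathbb E|Y-Y'|^2\le2\,\mathrm{KL}(P\,\|\,\gamma)$. Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

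**Lemma B.3** (Descents). For subquadratic $m$-pass learners, if $u$ has at least $m$ descents, then $\langle e,\omega[\mathbf 1_u]\rangle\to0$ and $\langle e,\nu[\mathbf 1_u]\rangle\to0$.

*Proof.* Let $h_1$ be $A_{u_1}w$ or $H_{u_1}$, and put $h_n=A_{u_n}h_{n-1}$. Since $\langle w,h_r\rangle=0$, we must show that $\langle F,h_r\rangle\to0$.

All moments of $|w|$, $|H_k|$ and $\|X_k\|_{\rm op}/\sqrt d$ are bounded uniformly in $d$. For the vectors below, convergence in probability therefore implies convergence in every $L^p$ with $p<\infty$.

**1. Conditioning on states.** The learner makes $mK$ visits to blocks. Let $M_j$ be its state after visit $j$, and let $Z_k$ consist of the inputs and noises in block $k$. For fixed $w$, the event that $M_{<j}$ takes given values is a product of events, one for each $Z_k$. Two facts follow:

- The blocks are independent given $(w,M_{<j})$.
- A visit to another block does not change the conditional law of $Z_k$.

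Moreover, the expected divergence of the conditional law of $X_k$ from the standard Gaussian law is $I(X_k;M_{<j}\mid w)\le mKS$.

**2. Following the word.** Let $j_1$ be the first visit to $u_1$, and let $j_{n+1}$ be the first visit to $u_{n+1}$ after $j_n$. Each descent requires a new pass, so this process stops at some $j_\ell$ with $\ell<r$. Set $j_{\ell+1}=mK+1$. Let $\mathcal G_n$ be generated by
$$w,\quad M_{<j_n},\quad Z_{u_1},\dots,Z_{u_{n-1}}.$$
Let $U_1,U_2,\dots$ be independent uniform variables, independent of the data.

We claim that for each $n\le\ell+1$ there is a vector $h_n'$, determined by $\mathcal G_n$, $Z_{u_n}$ and $U_n$, such that
$$|h_n-h_n'|\to0\text{ in probability},\qquad\mathbb E[h_n'\mid\mathcal G_n]=0,\qquad\mathbb E[h_n'h_n'^\top\mid\mathcal G_n]\preceq\frac{\zeta_n}{d}I.\tag{3}$$
Here $\zeta_n$ is $\mathcal G_n$-measurable and bounded in probability.

**3. Induction.** Block $u_1$ is independent of $\mathcal G_1$, so by (2) we may take $h_1'=h_1$.

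Assume (3) for some $n\le\ell$, and put $k=u_{n+1}$. None of the visits $j_n,\dots,j_{n+1}-1$ is to block $k$. By step 1, $X_k$ has the same conditional law given $(w,M_{<j_n})$, given $\mathcal G_n$, and given $\mathcal G_{n+1}$.

Apply Talagrand's inequality to this law. It yields a matrix $X'$, determined by $(X_k,w,M_{<j_n},U_{n+1})$, that is standard Gaussian given $\mathcal G_{n+1}$ and satisfies
$$\mathbb E\|X_k-X'\|_F^2\le2mKS=o(d^2).$$
Put $A'=(X'^\top X'-N_kI)/d$ and $h_{n+1}'=A'h_n$. The vector $h_n$ is $\mathcal G_{n+1}$-measurable. So (2) gives the last two parts of (3), with $\zeta_{n+1}=2N|h_n|^2/d$.

For the first part, let $\Gamma=A_k-A'$. Then
$$\frac{\|\Gamma\|_F^2}{d}\le\frac{(\|X_k\|_{\rm op}+\|X'\|_{\rm op})^2\,\|X_k-X'\|_F^2}{d^3}\to0\quad\text{in probability}.$$
Given $\mathcal G_n$, the matrix $\Gamma$ depends only on $(Z_k,U_{n+1})$, and $h_n'$ depends only on $(Z_{u_n},U_n)$. They are conditionally independent, so
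$$\mathbb E\big[|\Gamma h_n'|^2\mid\mathcal G_n,\Gamma\big]\le\zeta_n\|\Gamma\|_F^2/d.$$
Since $\|\Gamma\|_{\rm op}$ is bounded in probability,
$$h_{n+1}-h_{n+1}'=\Gamma h_n'+\Gamma(h_n-h_n')\to0\quad\text{in probability}.$$

**4. Conclusion.** The vector $F$ is measurable for $\mathcal G=\mathcal G_{\ell+1}$. Given $\mathcal G$, the blocks $u_{\ell+1},\dots,u_r$ are independent. Hence
$$\mathbb E[h_r\mid\mathcal G]=\mathbb E[A_{u_r}\cdots A_{u_{\ell+2}}\mid\mathcal G]\;\mathbb E[h_{\ell+1}-h_{\ell+1}'\mid\mathcal G],$$
where an empty product is $I$. The right side tends to zero in $L^2$ by Hölder's inequality. Thus $\langle F,h_r\rangle\to0$. ∎

### B.2 Proof of Theorem 3.1

**Part (a).** Define step functions on $[0,\alpha]^r$ with values $d^r\langle e,\omega_i\rangle$ and $\sigma^{-2}d^r\langle e,\nu_i\rangle$ on the grid cube of side $\alpha/N$ indexed by the word $i$. Set them to zero on cubes with a repeated index.

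By Lemma B.1, these functions are bounded in $L^2$. Along a further subsequence they converge weakly, for every $r$, to functions $B_r$ and $C_r$. Step approximations of a regular $f$ converge strongly, so
$$\langle e,\omega[f]\rangle\to\int fB_r,\qquad\langle e,\nu[f]\rangle\to\sigma^2\int fC_r.\tag{4}$$
Lemma B.2 now gives (1), with $C_0=1$. As $K$ varies, the indicators of cells with at least $m$ descents span a dense subspace of $L^2([0,\alpha]^r\setminus\mathcal A_r)$. Lemma B.3 therefore shows that $C_r$ vanishes outside $\mathcal A_r$.

Take a finite sum $v=\sum_r(\omega[f_r]+\nu[g_r])$ with regular $f_r,g_r$. For either projection $P=\mathrm{Sym}$ or $P=I-\mathrm{Sym}$,
$$\|Pe\|^2\ge2\langle e,Pv\rangle-\|Pv\|^2.$$
The operator $\mathrm{Sym}$ replaces the coefficients at each length by their average over words. These averages tend to $\bar f_r$ and $\bar g_r$. Pass to the limit using (4) and Lemma B.1, then let $f_r\to B_r$ and $g_r\to C_r$ in $L^2$, and include all lengths. We obtain $V_\infty\ge V(C)$ and
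$$R_\infty-V_\infty\ge B_0^2+\sum_{r\ge1}\alpha^r(\bar B_r^2+\sigma^2\bar C_r^2).$$
Adding the two bounds shows that $\sum\|C_r\|^2<\infty$. So $C$ is a profile, and the last right side equals $R(C)-V(C)$.

**Part (b).** The integral operator in (1) has norm at most $\sqrt\alpha$, so $R(C)$ and $V(C)$ are continuous in $C$. We may therefore assume that $(C_r)_{r\ge1}$ is a finite combination $\sum_uC(u)\mathbf 1_u$ of cells for one $K$, each with fewer than $m$ descents. Let $Y_k$ be the label vector of block $k$, and put
$$O_u=A_{u_r}\cdots A_{u_2}X_{u_1}^\top Y_{u_1}/d,\qquad F=-\sum_uC(u)O_u,\qquad\hat y=F^\top x_{N+1}.$$
We have $X_k^\top Y_k/d=A_kw+H_k+(N_k/d)w$ and $N_k/d\to\alpha/K$. Hence
$$w-F=\sum_{r\ge0}\omega[B_r]+\sum_{r\ge1}\nu[C_r]+o(1)\quad\text{in }L^2.$$
Lemma B.1 gives $R\to R(C)$ and $V\to V(C)$.

Since $u$ has fewer than $m$ descents, all the visits $j_1,\dots,j_r$ in the proof of Lemma B.3 exist. During visit $j_n$, the learner computes $O_{(u_1,\dots,u_n)}$ as a running sum. Its terms are $x_iy_i/d$ if $n=1$, and $a_iO_{(u_1,\dots,u_{n-1})}$ otherwise. This needs a constant number of vectors.

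To use $O(d\log d)$ bits, clip each coordinate of each term to $[-d^c,d^c]$ and round it to a multiple of $d^{-c}$ before adding. Suppose all entries of $\mathcal D$ are at most $d$ in absolute value. Each of the boundedly many stages then amplifies sizes and errors by at most a fixed power of $d$. For a large constant $c$, no clipping occurs and $F$ changes by at most $1/d$.

The complementary event has probability $e^{-\Omega(d)}$, and both versions of $F$ have polynomially bounded fourth moments. So rounding changes $F$ by $o(1)$ in $L^2$, which affects neither limit. ∎

## C Proofs for Sections 3.2–3.4

Since $0\le V\le R$, the lower bounds are trivial along subsequences with $R\to\infty$. We may thus pass to a subsequence as in Theorem 3.1(a) and work with its profile.

### C.1 Proof of Theorem 3.2

Consider profiles in which $C_1,\dots,C_m$ are constants and all later terms vanish. They are admissible because $\mathcal A_r$ is the whole cube for $r\le m$. Their risk is
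$$\sum_{r=0}^m\alpha^r(C_r+\alpha C_{r+1})^2+\sigma^2\sum_{r=1}^m\alpha^rC_r^2.\tag{5}$$
Minimize successively over $C_m,\dots,C_1$, using
$$\min_z\big[(c+\alpha z)^2+\alpha(\sigma^2+\rho_j)z^2\big]=\rho_{j+1}c^2,\qquad\text{attained at }z=-\frac{c}{\alpha+\sigma^2+\rho_j}.$$
The minimum of (5) is $\rho_m$, and the minimizer has $C_m\ne0$.

**Lower bound.** A general profile has $\bar B_r=\bar C_r+\alpha\bar C_{r+1}$. Insert $\bar C_1,\dots,\bar C_m$ into (5). The result matches the terms of $R(C)-V(C)$ up to length $m$, except that $\bar B_m$ is replaced by $\bar B_m-\alpha\bar C_{m+1}$. By the triangle inequality,
$$\sqrt{\rho_m}\le\sqrt{R(C)}+\alpha^{m/2+1}|\bar C_{m+1}|.$$
The function $C_{m+1}$ vanishes on the decreasing simplex, so
$$V(C)\ge\sigma^2\bar C_{m+1}^2\,\frac{\alpha^{m+1}}{(m+1)!}.$$
These two inequalities give the stated bound.

**An invariant optimum.** Put $G=X^\top X/d$. For every polynomial $g$, the quantity $\mathbb E\operatorname{tr}g(G)/d$ converges to the integral of $g$ under the Marchenko–Pastur law of rate $\alpha$. The monic orthogonal polynomials of this law are
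$$q_0=1,\qquad q_1=x-\alpha,\qquad q_{r+1}=(x-\alpha-1)q_r-\alpha q_{r-1},$$
and their squared norms are $\alpha^r$ (see Kusalik et al., 2007).

Since $q_r(0)=(-\alpha)^r$, the function $s_r=(q_r+\alpha q_{r-1})/x$ is a monic polynomial of degree $r-1$. For $r\le l$, orthogonality shows that $xs_rs_l=s_r(q_l+\alpha q_{l-1})$ has integral $\alpha^r$ if $r=l$, and $0$ otherwise.

Take the minimizer of (5) and set $F=-\sum_{r=1}^mC_rs_r(G)X^\top y/d$. Then
$$w-F=\sum_{r=0}^mB_rq_r(G)w+\sum_{r=1}^mC_rs_r(G)X^\top\xi/d,$$
so the risk tends to $\rho_m$.

The vector $F$ is a combination of $G^jX^\top y/d$ for $0\le j<m$, hence of the first $m$ gradient descent iterates from zero. Each pass computes one of these vectors as a sum over the examples. Rounding the terms as in section B.2 preserves exact invariance.

**Strict improvement.** Add $C_{m+1}=-\tau C_m\mathbf 1_{\mathcal A_{m+1}}$ to the minimizer. The new profile has
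$$R(C)=\rho_m-2\tau C_m^2\operatorname{vol}(\mathcal A_{m+1})+O(\tau^2),\qquad V(C)=O(\tau^2).$$
Take $\tau>0$ small and apply Theorem 3.1(b). ∎

### C.2 Proof of Corollary 3.1

Theorem 3.2 gives $\liminf V>0$. It suffices to prove
$$\mathbb E_\pi\Delta_\pi\ge2\,\frac{k-1}{N-1}\,V.\tag{6}$$
Let $f$ be a centered function of a uniform permutation $\tau$ of $[n]$. Define $g_i$ on $[n]$ by $g_i(\tau(i))=\mathbb E[f\mid\tau(i)]$, and give $[n]$ the uniform measure. For $i\ne j$,
$$\mathbb E\,g_i(\tau(i))g_j(\tau(j))=-\frac{\langle g_i,g_j\rangle}{n-1}.$$
Hence $g=\sum_ig_i(\tau(i))$ satisfies $\mathbb Eg^2\le\frac n{n-1}\sum\|g_i\|^2$. Since $\sum\|g_i\|^2=\mathbb Efg$, Cauchy–Schwarz gives $\frac1n\sum\|g_i\|^2\le\frac1{n-1}\mathbb Ef^2$.

Let $v_n$ be the expected variance of $\hat y$ under shuffling a uniform set of $n$ positions. The examples are exchangeable, so the last inequality applies to their order within that set. It gives $v_{n-1}\ge\frac{n-2}{n-1}v_n$. Multiplying over $n=k+1,\dots,N$ proves (6), because $v_N=V$ and $\mathbb E_\pi\Delta_\pi=2v_k$. ∎

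### C.3 Proof of Theorem 3.3

A permutation with at most $m$ increasing runs is determined by the run containing each letter. Hence $p_r\le m^r/r!$. Also $\operatorname{vol}(\mathcal A_r)=\alpha^rp_r$. Deleting the first coordinate cannot create a descent, so $B_r$ vanishes outside $\mathcal A_r$.

**Lower bound.** Put $b_r=\int B_r$ and $c_r=\int C_r$, with $b_0=B_0$ and $c_0=1$. By (1), $b_r=c_r+c_{r+1}$. Also $|c_r|\le\|C_r\|(\alpha^rp_r)^{1/2}\to0$. Telescoping gives
$$\sum_{r\ge0}(-1)^rb_r=1.\tag{7}$$
Since $R+\lambda V=(R-V)+(1+\lambda)V$, Theorem 3.1(a) bounds its limit below by $R(C)+\lambda V(C)$. Drop the terms containing $\sigma^2$, which are nonnegative, and use $\|B_r\|^2\ge b_r^2/(\alpha^rp_r)$:
$$R(C)+\lambda V(C)\ge\sum_{r\ge0}\Big((1+\lambda)\|B_r\|^2-\lambda\frac{b_r^2}{\alpha^r}\Big)\ge\sum_{r\ge0}\frac{\kappa_rb_r^2}{\alpha^rp_r}\ge\Phi(\lambda).$$
The last step is Cauchy–Schwarz applied to (7).

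**Upper bound.** Let $\Phi_L=(\sum_{r\le L}\alpha^rp_r/\kappa_r)^{-1}$. Prescribe
$$B_r=(-1)^r\Phi_L\kappa_r^{-1}\mathbf 1_{\mathcal A_r}\quad(r\le L),\qquad C_r=0\quad(r>L).$$
Solve (1) downward for $C_L,\dots,C_0$. These functions are supported on the sets $\mathcal A_r$ and do not depend on $\sigma$. Telescoping gives $C_0=\sum_{r\le L}(-1)^rb_r=1$, so they form a profile.

This profile has $R(C)+\lambda V(C)=\Phi_L+O_L(\sigma^2)$. Choose $L$ large, then $\sigma$ small, and apply Theorem 3.1(b). ∎

### C.4 Proof of Theorem 3.4

Write $\Phi=\Phi(\lambda)$, and define
$$\langle v,v'\rangle_\lambda=(1+\lambda)\langle v,v'\rangle-\lambda\langle v,\mathrm{Sym}\,v'\rangle,\qquad e^*=\Phi\sum_{r=0}^N\frac{(-1)^r}{\kappa_r}\,\omega[\mathbf 1_{\mathcal A_r}].$$
Then $\|e\|_\lambda^2=R+\lambda V$, and $\|\cdot\|_\lambda\ge\|\cdot\|$ because $\lambda\ge0$.

Each set of $r$ positions has at most $m^r$ orderings with fewer than $m$ descents. Therefore
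$$\|\omega[\mathbf 1_{\mathcal A_r}]\|^2\le\binom Nrm^{2r}\mu^r\le\frac{(m^2N\mu)^r}{r!}.$$
Since $N\mu$ is bounded, we may take limits term by term in $r$, uniformly in $\pi$.

We have $\mathrm{Sym}\,\omega[\mathbf 1_{\mathcal A_r}]=p_r\,\omega[\mathbf 1_{[0,\alpha]^r}]$. Along any subsequence on which (4) holds, (7) and Lemma B.1 give
$$\langle e,e^*\rangle_\lambda\to\Phi\sum_r(-1)^r\,\frac{1+\lambda-\lambda p_r}{\kappa_r}\,b_r=\Phi,\qquad\|e^*\|_\lambda^2\to\Phi^2\sum_r\frac{\alpha^rp_r}{\kappa_r}=\Phi.$$
Every subsequence has such a further subsequence, so
$$\|e-e^*\|_\lambda^2=R+\lambda V-\Phi+o(1)\le\delta+o(1).$$
Thus $\sqrt{\Delta_\pi}$ is within $2\sqrt\delta+o(1)$ of $\|\pi e^*-e^*\|$, uniformly in $\pi$.

At length $r$, the vector $\pi e^*-e^*$ has coefficients $\pm\Phi/\kappa_r$ on a fraction $2(p_r-p_r(\pi))$ of the words, and zero on the rest. Lemma B.1 gives $\|\pi e^*-e^*\|^2=\Lambda(\pi)+o(1)$, again uniformly. ∎

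### C.5 Proof of Theorem 3.5

Here $m=1$, and asymptotic notation refers to $\alpha\to\infty$.

**Lower bound.** Let a profile have $R(C)\le(\sigma^2+\theta^2)/\alpha$. We use
$$R(C)\ge(1+\alpha\bar C_1)^2+\alpha\bar B_1^2+\sigma^2\alpha\bar C_1^2.$$
The first term forces $\alpha\bar C_1=-1+o(1)$. The other two then force $|\alpha\bar B_1|\le\theta+o(1)$. So $g=B_1-C_1$ satisfies $\alpha\bar g\ge1-\theta-o(1)$.

The function $C_2(s,t)$ vanishes for $s>t$, so $g(t)=\int_0^tC_2(s,t)\,ds$. Consequently
$$\|C_2-\bar C_2\|^2=\|C_2\|^2-\bar g^2\ge\int_0^\alpha\frac{g(t)^2}{t}\,dt-\bar g^2.$$
For each $t$ we have $\bar g=g(t)-(B_1(t)-\bar B_1)+(C_1(t)-\bar C_1)$. By Cauchy–Schwarz,
$$\frac{\sigma^2\bar g^2}{t+\sigma^2+1}\le\frac{\sigma^2g(t)^2}{t}+(B_1(t)-\bar B_1)^2+\sigma^2(C_1(t)-\bar C_1)^2.$$
Integrating over $t$ yields
$$V(C)\ge\sigma^2\bar g^2\Big[\ln\Big(1+\frac\alpha{1+\sigma^2}\Big)-1\Big]\ge\big(\sigma^2(1-\theta)^2-o(1)\big)\frac{\ln\alpha}{\alpha^2}.$$

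**Upper bound.** Fix $0<\theta'<\theta$ and take
$$C_1=-\frac1\alpha,\qquad C_2(s,t)=\frac{1-\theta'}{\alpha t}\,\mathbf 1\{s<t,\ t\ge1\},\qquad C_3(q,s,t)=-\frac{C_2(s,t)}{s}\,\mathbf 1\{q<s,\ s\ge1\},$$
with all later terms zero. Then $B_0=0$, $B_2=C_2\mathbf 1\{s<1\}$ and $B_3=C_3$. The function $B_1$ equals $-\theta'/\alpha$ for $t\ge1$ and $-1/\alpha$ for $t<1$.

Direct integration gives $\|C_2\|^2=(1-\theta')^2\alpha^{-2}\ln\alpha$. Each of $\|B_1-\bar B_1\|^2$, $\|B_2\|^2$ and $\|C_3\|^2$ is at most $\alpha^{-2}$. Hence
$$R(C)=\frac{\sigma^2+\theta'^2+o(1)}\alpha,\qquad V(C)\le\frac{\sigma^2(1-\theta')^2\ln\alpha+O(1)}{\alpha^2}.$$
For large $\alpha$ the risk constraint holds strictly. Apply Theorem 3.1(b) with $\delta=\alpha^{-2}$, and then let $\theta'\uparrow\theta$. ∎
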